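# Age of Incorrect Information With Event-Driven Monitors, and Zero-Delay Coding: Exact Solutions for Persistent Symmetric Markov Sources Over Erasure Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Age of Incorrect Information (AoII) penalizes the time for which a remote monitor has been wrong. It is usually minimized by choosing when to transmit, with the code and the estimator fixed in advance. We optimize all three together, exactly, when a packet may be too short to name a source value. The source is $N$-ary symmetric Markov and persistent: it is more likely to keep its value than to take any given other value. Over a packet erasure link with feedback, and among all monitors whose estimate depends only on the delivered packets, a single *ranking code* is optimal. It can be coupled with any other scheme so that, in every slot, it has no larger AoII and makes no additional transmission. For every non-decreasing penalty and every rate constraint, it attains the optimum with a mixture of two threshold policies. We then allow arbitrary monitors, over a class of feedback channels that includes noiseless and erasure channels. Ranking codes attain the minimum error probability under any input cost. This solves zero-delay coding under Hamming distortion for these sources and channels, in closed form for noiseless and erasure channels of any alphabet size without input cost. For general penalties, ranking codes attain the minimum Lagrangian cost if the monitor learns whether its past estimates were right. Without this knowledge, we determine the minimum AoII over a noiseless channel to within one letter of the channel alphabet.

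## I. Introduction

Remote control, industrial supervision and alarm systems all act on an estimate of a distant process. The Age of Information [1] measures how old that estimate is. The Age of Incorrect Information (AoII) [2] measures how long it has been wrong, and therefore depends on the content of the updates as well as on their timing.

For symmetric Markov sources under a transmission rate constraint, threshold policies were derived in [2], and general penalty functions were studied in [3]. In [4], Bountrogiannis, Ephremides, Tsakalides and Tzagkarakis introduce hybrid automatic repeat request (HARQ), so that several packets can contribute to one update. They obtain a mixture of two threshold policies, and identify sources for which their transmitter should never transmit. They also propose content-dependent delays as a further problem. The work in [5] develops threshold policies for general finite sources, and [6] optimizes the feedback times of a given variable-length code. Belief-based monitors for pull-based systems appear in [7], [8]. Source codes are optimized for other timeliness criteria in [9], [10].

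Once an update needs several packets, their content becomes a design choice. The protocol of [4] describes the current value, abandons the description when the source changes, and updates the estimate after a complete decoding. This leaves open how small the AoII can be when the code and the estimator are optimized too.

The question belongs to zero-delay coding of Markov sources, whose structural theory was developed in [11]–[15]. That theory leads to a dynamic program over probability distributions, and explicit solutions are rare. The standard example is uncoded transmission over a symmetric channel whose alphabet equals that of the source [13]. For smaller channel alphabets, near-optimal codes are obtained by reinforcement learning in [16], which describes the exact problem as open even for noiseless channels. Joint optimality results in remote estimation, such as [17], let one packet carry the entire value.

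Our solution rests on one observation. A symmetric source is redrawn uniformly at random times, and a counting argument limits how many fresh values any code can deliver quickly. The difficulty is that the monitor does not know when a redraw occurs. We construct codes that meet the counting bound *from every starting time simultaneously*, so this knowledge is never needed.

To our knowledge, these are the first exact solutions for this source family that cover all source and channel alphabet sizes. The contributions are the following. The source is persistent unless stated otherwise, and feedback is instantaneous.

- **One code is optimal for all penalties and budgets.** Over a packet erasure link, the ranking code dominates, slot by slot, every scheme whose estimate depends only on the delivered packets (Theorem 1). Its monitor needs no knowledge of the source or channel statistics.
- **The exact tradeoff between AoII and rate.** For these monitors, what remains is a scheduling problem with content-dependent delays. A mixture of two threshold policies solves it (Theorem 2). We also solve the non-persistent case, where the never-transmit region of [4] shrinks to the memoryless source (Proposition 2).
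- **Optimal zero-delay codes.** For the error probability, we remove every restriction on the monitor and allow any input cost, over hierarchical erasure channels (Theorem 3 and Corollary 2).
- **General penalties with general monitors.** Over the same channels, we find the minimum Lagrangian cost when the monitor can verify its past estimates (Theorem 4). This gives two-sided bounds for a noiseless channel without verification (Corollary 3).

We do not treat soft combining of undelivered packets, which [4] allows. For a general penalty and an arbitrary monitor without verification, we obtain bounds only.

Several ingredients are classical. Our codeword lengths are those of one-to-one codes [18], and ending a codeword by falling silent is the termination device of [19]. The list update generalizes move-to-front [20], and splitting the candidates with the help of feedback goes back to [21]. We also use greedy convex allocation on a tree [22], the reduction of average cost to discounted cost [23], and Lagrangian mixing of policies [24].

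Section II defines the problem. Sections III–V state the results, which are proved in Section VI and the Appendix. Sections VII and VIII discuss implementation and examples, and Section IX concludes.

## II. Problem Definition

### A. Communication Model

In slot $t$, the transmitter observes the source $X_t$. It either waits ($y_t=0$) or sends a packet from $\{1,\dots,M\}$ ($y_t=1$). A packet is delivered with probability $p\in(0,1]$, independently of everything else, and we write $q=1-p$. A delivered packet is available to the monitor in slot $t+1$. ACK/NACK feedback is instantaneous. The transmitter may use its entire past and may randomize.

**Definition 1.** A monitor is *event-driven* if its estimate is $\hat X_t=\psi(s_t)$, where $s_t$ is the string of packets delivered by slot $t$. The function $\psi$ is arbitrary and may depend on a random seed shared with the transmitter.

Such a monitor has unlimited memory, but ignores idle slots and lost packets. Holding the last decoded value is one example, with any multi-packet or rateless code whose headers are counted in the packets. Section V removes the restriction.

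The system starts with $X_0=\hat X_0$ and $\delta_0=0$. The AoII evolves as
$$\delta_t=(\delta_{t-1}+1)\,\mathbf 1\{\hat X_t\ne X_t\}.$$
The penalty $f(\delta_t)$ is any non-decreasing function with $f(0)=0$.

### B. Source Model

The source takes $N\ge2$ values. It keeps its value with probability $\alpha<1$ and moves to each other value with probability $\mu=(1-\alpha)/(N-1)$. Except in Proposition 2, it is *persistent*, meaning $\alpha>\mu$. Put
$$\theta=\alpha-\mu,\qquad \kappa=1-\theta=N\mu .$$
Equivalently, in each slot the source is left alone with probability $\theta$, and is *redrawn* uniformly from all $N$ values with probability $\kappa$.

We may assume that the transmitter sees the redraws. Indeed, it can declare a redraw at every change, and with probability $\mu/\alpha$ when there is no change. This produces the correct joint law.

A *reset* is a redraw that lands on the current estimate. Since $\hat X_t$ is determined before $X_t$ is drawn, a reset has probability $\mu$ in every slot, whatever the past and the scheme.

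### C. Mathematical Formulation

A *scheme* consists of a transmitter and a monitor. Its average penalty and rate are
$$J=\limsup_{T\to\infty}\frac1T E\sum_{t<T}f(\delta_t),\qquad C=\limsup_{T\to\infty}\frac1T E\sum_{t<T}y_t .$$

**Definition 2 (Main problem).** For $R\in(0,1]$, let $J^*(R)$ be the infimum of $J$ over all schemes with an event-driven monitor and $C\le R$.

For $\lambda\ge0$, the *Lagrangian cost* is the upper limit of the expected time average of $f(\delta_t)+\lambda y_t$. It is at most $J+\lambda C$.

## III. Structural Results for the Lagrangian Problem

The proofs for this section are in Section VI.

### A. The Optimal Code

Every integer $i\ge1$ has a unique representation $i=Mj+a$ with $j\ge0$ and $a\in\{1,\dots,M\}$.

**Definition 3 (Ranking code).** Both ends keep the same list of the $N$ values, in positions $0,\dots,N-1$.

- The estimate is the value in position $0$.
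- If $X_t$ is in position $0$, the transmitter waits. If $X_t$ is in position $Mj+a$, it either waits or sends $a$.
- When packet $a$ is delivered, the values in positions $a,\,M+a,\,2M+a,\dots$ move to positions $0,1,2,\dots$. The other values fill the remaining positions by any agreed rule.

For example, take $M=2$, the list $ABCDEFG$ and the source value $F$. Packet $1$ produces $BDFACEG$, and packet $2$ then brings $F$ to the front. If the source changes in between, the transmitter continues from the position of the new value. No restart is announced.

Define the *depth* of a position by $d(0)=0$ and $d(Mj+a)=d(j)+1$. It is the number of deliveries needed to reach the front. By induction on $k$,
$$d(i)\le k\iff i<1+M+\dots+M^k. \tag{1}$$
Let $K=d(N-1)$, and let $\nu_d$ be the fraction of positions of depth $d$.

**Theorem 1.** *Let the source be persistent. For every scheme with an event-driven monitor, there are a causal randomized transmission rule for the ranking code and a coupling of the two systems such that, almost surely,*
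$$\delta_t^{\rm rank}\le\delta_t\quad\text{and}\quad y_t^{\rm rank}\le y_t\qquad\text{for all }t.$$

Coding and scheduling therefore separate without loss. The code depends only on $N$ and $M$, while $\alpha$, $p$, $f$ and $R$ affect only the decision to transmit.

### B. The Scheduling Problem

Under the ranking code, the state is $(\delta,d)$, where $d$ is the depth of the current value. Here $\delta=0$ if and only if $d=0$. With probability $\kappa\nu_e$, a redraw sets the next depth to $e$. Otherwise, the depth decreases by one upon a delivery and is unchanged without one. For $M\ge N-1$, this is the process of [4] with a constant decoding probability.

Let $h_n$ be the minimum expected sum of $f(\delta_t)+\lambda y_t$ over $n$ slots, stopped just before the next reset. Write $h_n(0)$ for its value in the correct state, and read $h_n(\delta,0)$ as $h_n(0)$. Then $h_0=0$ and, for $\delta,d\ge1$,
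$$
\begin{aligned}
h_{n+1}(0)&=\kappa\sum_{e\ge1}\nu_eh_n(1,e)+\theta h_n(0),\\
h_{n+1}(\delta,d)&=f(\delta)+\kappa\sum_{e\ge1}\nu_eh_n(\delta+1,e)+\theta h_n(\delta+1,d)-\big(\theta p\,\Delta_n(\delta+1,d)-\lambda\big)^+,
\end{aligned}\tag{2}
$$
where $\Delta_n(\delta,d)=h_n(\delta,d)-h_n(\delta,d-1)$. The expression inside the positive part is the gain from transmitting.

**Lemma 1.** *For all $n$ and $d\ge1$, the function $\Delta_n(\delta,d)$ is non-negative and non-decreasing in $\delta$.*

The functions $h_n$ increase to a limit $h$. Put $g(\lambda)=\mu h(0)$. Let $J_1$ be the average penalty of the ranking code when it transmits whenever $\delta_t>0$.

**Proposition 1.** *Let the source be persistent. Every scheme with an event-driven monitor has Lagrangian cost at least $g(\lambda)$, and $g(0)=J_1$. If $J_1<\infty$, then $h$ is finite, and the ranking code attains $g(\lambda)$ by transmitting in state $(\delta,d)$ exactly when*
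$$\delta\ge\tau_d(\lambda):=\inf\{k\ge1:\ \theta p\,[h(k+1,d)-h(k+1,d-1)]\ge\lambda\}. \tag{3}$$

If $J_1=\infty$, every such scheme has infinite penalty, so assuming $J_1<\infty$ loses nothing. The assumption holds for polynomial $f$, because resets give $P(\delta_t\ge k)\le(1-\mu)^k$.

## IV. Optimal Policy for the Constrained Problem

The proofs for this section are in the Appendix.

**Theorem 2.** *Let the source be persistent and $J_1<\infty$. For every $R\in(0,1]$, the minimum over all schemes with an event-driven monitor is*
$$J^*(R)=\max_{\lambda\ge0}\,\big[g(\lambda)-\lambda R\big].$$
*It is attained by the ranking code with two threshold vectors $\tau^-,\tau^+\in\{1,2,\dots,\infty\}^K$. At time $0$ and at each reset, the transmitter selects one of them by an independent toss of a fixed coin.*

The linear AoII has a closed form when the constraint is inactive. Define
$$\phi=\frac{\theta p}{1-\theta q},\qquad \Psi=\sum_{d=0}^K\nu_d\phi^d .$$

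**Corollary 1.** *For a persistent source, $f(\delta)=\delta$ and $R\ge1-\Psi$,*
$$J^*(R)=J_1=\frac{1-\Psi-(1-\phi)\sum_d d\,\nu_d\phi^d}{\kappa\Psi}. \tag{4}$$

When $\alpha\le\mu$, it is shown in [4] that sending the current value to a monitor that holds it never helps. Other uses of the link do help.

**Proposition 2.** *Let $\eta=\mu-\alpha\ge0$. The minimum over all schemes with an event-driven monitor is*
$$J^*(R)=(1-z^*)\sum_{k\ge1}\mu(1-\mu)^{k-1}f(k),\qquad z^*=\min\Big\{\frac{\mu+\eta pR}{1+\eta},\ \frac{\mu}{1+\eta q}\Big\}.$$
*It is attained by transmitting only when the estimate is correct, with a packet that changes the estimate.*

Never transmitting gives the same expression with $1/N$ in place of $z^*$. Since $z^*>1/N$ for $\eta>0$, communication strictly helps whenever $\alpha<\mu$ and the series is finite and positive.

## V. Optimal Codes for General Monitors

We now let the monitor use everything it observes. In slot $t$, the transmitter selects an input $A_t$ of a discrete memoryless channel, and the output $Z_t$ is fed back. The estimate $\hat X_t$ is any function of $Z_0,\dots,Z_{t-1}$ and the seed. An input cost $b(A_t)\ge0$ replaces $y_t$, normalized so that some input is free. The proofs are in Section VI.

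**Definition 4.** A *hierarchical erasure channel* is given by a finite rooted tree with node weights $w(z)\ge0$ that sum to one along every path from the root to a leaf. The inputs are the leaves and the outputs are the nodes. We have $W(z|a)=w(z)$ if $z$ lies on the path from the root to $a$, ends included, and $W(z|a)=0$ otherwise.

Noiseless channels, erasure channels and channels that deliver a random prefix of a block are of this form. So is the link of Section II, when the monitor can tell an idle slot from a lost packet. Its root has weight $0$ and two children. One is a free leaf "wait" of weight $1$. The other is a node "NACK" of weight $q$, whose $M$ leaves have weight $p$ and cost $1$.

### A. The Merge Operator

Fix $\lambda\ge0$ and a non-decreasing vector $v=(v_0,\dots,v_{N-1})$. We attach a non-decreasing sequence $m_z(0),\dots,m_z(N-1)$ to every node, working up from the leaves.

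- At a leaf $a$, put $m_a(j)=\lambda b(a)+\theta w(a)v_j$.
- At an internal node $z$, merge the sequences of its children into one sorted sequence, preserving the order within each child. Let $m_z(j)$ be the entry of index $j$, plus $\theta w(z)v_j$.

Let $\mathcal M(v)$ be the sequence at the root. Tracing its entry $j$ down through the merges gives an input $a(j)$, and an index $\sigma_z(j)$ at each node $z$ on the path to $a(j)$.

Each map $\sigma_z$ is injective, since a merge uses each entry once. These maps therefore define a ranking code: position $j$ sends $a(j)$ and, on output $z$, moves to position $\sigma_z(j)$. The values whose paths miss $z$ fill the remaining positions.

### B. Error Probability

**Theorem 3.** *Consider a persistent source, a hierarchical erasure channel with feedback, and $f(\delta)=\mathbf 1\{\delta>0\}$. The equations*
$$u_i=\mathbf 1\{i>0\}+\mathcal M(u)_i,\qquad 0\le i<N, \tag{5}$$
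*have a unique non-decreasing solution. The minimum Lagrangian cost over all causal transmitters and monitors is*
$$G(\lambda)=\mu\sum_{i=0}^{N-1}u_i,$$
*and the ranking code defined by $\mathcal M(u)$ attains it. Under an average input cost of at most $R\ge0$, the minimum error probability is $\max_{\lambda\ge0}[G(\lambda)-\lambda R]$. It is attained by using the seed to choose between two ranking codes.*

The dynamic program over beliefs thus reduces to a contraction on $N$ numbers. In classical zero-delay coding, the estimate of $X_t$ may also use $Z_t$. That problem has the same solution.

**Corollary 2.** *For the sources and channels of Theorem 3 and each input cost budget, the same codes are optimal for zero-delay coding under Hamming distortion. Over the $M$-ary erasure channel with feedback, with $M\ge2$, delivery probability $p$ and no input cost, the minimum distortion is*
$$D^*=\frac1\theta\Big[(1-\phi)\sum_{j\ge0}\phi^j\Big(1-\frac{M^j}{N}\Big)^+-(1-\alpha)\Big].$$
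*In particular, over a noiseless $M$-ary channel,*
$$D^*=(1-\theta)\sum_{j\ge1}\theta^{j-1}\Big(1-\frac{M^j}N\Big)^+ .$$
*In both cases, position $i$ sends $i \bmod M$ and moves to $\lfloor i/M\rfloor$ upon delivery.*

### C. General Penalties

Call a monitor *verified* if it also knows $\delta_0,\dots,\delta_{t-1}$ when it forms $\hat X_t$. This is the case when acting on an estimate reveals whether it was right.

For $\delta\ge1$, define vectors $v^{(n)}(\delta)\in\mathbb R^N$ whose entry of index $0$ is a common number $v_0^{(n)}$. Start from zero, and set
$$
\begin{aligned}
v_0^{(n+1)}&=\theta v_0^{(n)}+\mu\sum_{l\ge1}v_l^{(n)}(1),\\
v_i^{(n+1)}(\delta)&=f(\delta)+\mu\sum_{l\ge1}v_l^{(n)}(\delta+1)+\mathcal M\big(v^{(n)}(\delta+1)\big)_{i-1},\qquad i\ge1 .
\end{aligned}\tag{6}
$$

**Theorem 4.** *Consider a persistent source, a hierarchical erasure channel with feedback, and any penalty $f$. The iterates (6) increase to limits $v_i(\delta)$. The minimum Lagrangian cost over all causal transmitters and verified monitors is $\mu v_0$. If it is finite, the following ranking code attains it.*

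- *When $\delta_t=0$, a free input is sent and the list is unchanged.*
- *When $\delta_t\ge1$, position $i\ge1$ sends $a(i-1)$ and moves to $\sigma_z(i-1)$, where $a$ and $\sigma_z$ are those of $\mathcal M(v(\delta_t+1))$. The other values fill the remaining positions.*

Since a monitor may ignore the verification, $\mu v_0$ is a lower bound for all monitors. Let $J_1(M)$ denote $J_1$ for $p=1$ and packet alphabet size $M$.

**Corollary 3.** *Consider a persistent source, any penalty, and a noiseless $M$-ary channel with $M\ge2$ and no input cost. The infimum of $J$ over all causal transmitters and monitors, without verification, lies between $J_1(M)$ and $J_1(M-1)$.*

## VI. Proofs of the Structural Properties

### A. Splitting Time at Redraws or Resets

Call either all redraws or all resets *epochs*. An epoch occurs in each slot $s\ge1$ with probability $\beta=\kappa$ or $\beta=\mu$, respectively. Let $c_t\ge0$ be the cost of slot $t$.

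Given an epoch at $s$, let $x_{s,n}$ be the expected cost of those slots among $s,\dots,s+n-1$ that precede the next epoch. Let $I_T$ be the expected cost of the slots $t<T$ before the first epoch. Assigning each slot to its latest epoch gives
$$E\sum_{t<T}c_t=I_T+\beta\sum_{s=1}^{T-1}x_{s,T-s}. \tag{7}$$
We use two consequences. If $x_{s,n}\ge x_n$ for all $s$ and $x_n\to x\in[0,\infty]$, then the lower limit of the average cost is at least $\beta x$. If $x_{s,n}\le x$ for all $s,n$ and $I_T$ is bounded, then the upper limit is at most $\beta x$.

### B. Proof of Theorem 1

The ranking transmitter runs a private simulation of the given scheme. It first draws the seed, which fixes $\psi$. For a packet string $s$ and a value $x$, put
$$D(s,x)=\min\{|s'|:\ \psi(ss')=x\},$$
with $\min\emptyset=\infty$. Enumerate the values as $x_s(0),\dots,x_s(N-1)$ in non-decreasing order of $D(s,\cdot)$.

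There are $1+M+\dots+M^k$ strings of length at most $k$. Hence $D(s,x_s(i))=k$ implies $i<1+M+\dots+M^k$. By (1),
$$d(i)\le D(s,x_s(i))\qquad\text{for all }s\text{ and }i. \tag{8}$$

Let $X_t$, $s_t$ and $y_t$ refer to the simulated system, and let $d_t$ be the depth in the real system. One slot proceeds as follows.

1. The simulated transmitter acts on its simulated history. The real transmitter sends if and only if $y_t=1$ and $d_t\ge1$.
2. If both send, the simulated packet is delivered exactly when the real one is. If only the simulated transmitter sends, a private coin of bias $p$ decides. This determines $s_{t+1}$ and the next real list.
3. If the real source is not redrawn, put $X_{t+1}=X_t$. If it is redrawn to position $i$ of the new list, put $X_{t+1}=x_{s_{t+1}}(i)$.

This rule is causal, and $y_t^{\rm rank}\le y_t$. In step 3, the position $i$ is uniform and independent of everything before it, and $x_{s_{t+1}}$ is a bijection. The simulated redraw is therefore also uniform and independent of the past. Each simulated packet has conditional delivery probability $p$. Thus the simulated system has the law of the given scheme.

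We claim that $d_t\le D(s_t,X_t)$ for all $t$. This holds at $t=0$, and it holds at every redraw by (8). In a step without a redraw there are three cases.

- If $d_t=0$, then $d_{t+1}=0$.
- If $d_t\ge1$ and no packet is delivered, neither side changes.
- If $d_t\ge1$ and a packet is delivered, the left side falls by one. The right side falls by at most one, because $D(s,x)\le1+D(sa,x)$ for every packet $a$.

The claim follows. Whenever the simulated estimate is correct, $D(s_t,X_t)=0$, so the real estimate is correct too. Hence $\delta_t^{\rm rank}\le\delta_t$. ∎

### C. Proof of Lemma 1

Monotonicity in each variable separately does not order the differences, as $x-ye^{-x}$ on the positive quadrant shows. We therefore do not use [4, Lemma 4], and instead derive a recursion for the differences themselves. Put
$$
\begin{aligned}
Q_n(\delta,0)&=f(\delta)+\kappa\sum_{e\ge1}\nu_e\,[h_n(\delta+1,e)-h_n(1,e)],\\
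Q_n(\delta,d)&=\big(\theta p\,\Delta_n(\delta+1,d)-\lambda\big)^+,\qquad d\ge1 .
\end{aligned}
$$
Subtracting the equations (2) at depths $d$ and $d-1$ gives, for every $d\ge1$,
$$
\begin{aligned}
\Delta_{n+1}(\delta,d)&=\theta\Delta_n(\delta+1,d)-Q_n(\delta,d)+Q_n(\delta,d-1)\\
&=\min\{\theta\Delta_n(\delta+1,d),\ \theta q\,\Delta_n(\delta+1,d)+\lambda\}+Q_n(\delta,d-1).
\end{aligned}\tag{9}
$$

The lemma holds for $n=0$. If it holds for $n$, then $h_n(\delta,e)=h_n(0)+\sum_{d=1}^e\Delta_n(\delta,d)$ is non-decreasing in $\delta$. Every $Q_n(\delta,d)$ with $d\ge0$ is then non-negative and non-decreasing in $\delta$. Both terms in the last line of (9) have these properties, which completes the induction. ∎

### D. Proof of Proposition 1

By Theorem 1, it suffices to prove the lower bound for the ranking code. Take resets as epochs. The state at a reset is the correct state, so finite-horizon dynamic programming gives $x_{s,n}\ge h_n(0)$ for every causal randomized rule. The bound follows from (7).

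For $\lambda=0$, Lemma 1 shows that transmitting attains the minimum in (2) for every $n$. Thus $h_n$ is the stopped cost of always transmitting when wrong, and (7) gives $g(0)=J_1$. Denote the limit in this case by $h^{0}$.

Suppose that $J_1<\infty$. Successive redraws to depth $d$ lead from the correct state to $(\delta,d)$, with positive probability and without a reset. Hence $h^0$ is finite in every state. The mean time to a reset is $1/\mu$, so $h\le h^0+\lambda/\mu<\infty$.

Passing to the limit, $h$ satisfies (2) and the conclusion of Lemma 1. The rule (3) therefore attains the minimum in the limiting equations. Iterating these equations and using $h\ge0$ shows that the stopped cost of this rule over any horizon is at most $h$. By (7), its Lagrangian cost is at most $\mu h(0)$. ∎

### E. Properties of the Merge Operator

**Lemma 2.** *Let $v$ and $v'$ be non-decreasing vectors.*

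*(a) For every $j$, $\ \mathcal M(v)_j=\lambda b(a(j))+\theta\sum_zW(z|a(j))\,v_{\sigma_z(j)}$, where the sum is over the path to $a(j)$.*

*(b) Let $a_1,\dots,a_k$ be any inputs, with $k\le N$, and let $k_z$ count those whose path contains $z$. Then*
$$\lambda\sum_{l=1}^kb(a_l)+\theta\sum_zw(z)\sum_{i<k_z}v_i\ \ge\ \sum_{j<k}\mathcal M(v)_j .$$

*(c) $\mathcal M$ preserves the entrywise order, and $\|\mathcal M(v)-\mathcal M(v')\|_\infty\le\theta\|v-v'\|_\infty$.*

*Proof.* Part (a) adds up the terms along the traced path.

For (b), we show that the terms on the left belonging to the subtree at $z$ sum to at least $\sum_{j<k_z}m_z(j)$. At a leaf this is an equality. At an internal node, the bounds for the children add up to a sum of $k_z$ distinct entries of the merged sequence. This is at least the sum of its $k_z$ smallest entries. Adding $\theta w(z)\sum_{i<k_z}v_i$ proves the claim, and at the root it gives (b).

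Sorting and adding preserve the entrywise order, so $\mathcal M$ does too. The weights from a given node down to any leaf below it have the same sum, which is one at the root. Induction on the tree then shows that adding a constant $c$ to $v$ adds $\theta c$ to $\mathcal M(v)$. These two facts imply (c). ∎

### F. Proof of Theorem 3

By Lemma 2(c), the right side of (5) is a contraction on the closed set of non-decreasing vectors. Its iterates $u^{(n)}$, started from zero, converge to the unique solution $u$.

*Lower bound.* Our finite-horizon bound will not depend on the seed or on private randomization, so we fix both. A *history* at time $t$ consists of the source values and redraws up to $t$ and the outputs before $t$. A *bundle* is a set of histories at the same time, with the same outputs and with pairwise different current values. All members of a bundle have the same estimate.

Let $\Gamma_n(H)$ be the expected cost of $n$ slots starting from the history $H$, stopped just before the next redraw. We claim that every bundle $\mathcal B$ of size $k$ satisfies
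$$\sum_{H\in\mathcal B}\Gamma_n(H)\ge\sum_{i<k}u_i^{(n)}. \tag{10}$$
This is trivial for $n=0$. Let $a_H$ be the input sent at $H$, and let $Hz$ be the extension of $H$ by output $z$ and no redraw. Then
$$\Gamma_{n+1}(H)=\mathbf 1\{\hat X_t\ne X_t\}+\lambda b(a_H)+\theta\sum_zW(z|a_H)\,\Gamma_n(Hz).$$

Sum this over $\mathcal B$. At most one member is correct, so the indicators contribute at least $k-1$. For each $z$ with $w(z)>0$, the $k_z$ members that can produce $z$ extend to a bundle, and all of them carry the same weight $\theta w(z)$. By induction they contribute at least $\theta w(z)\sum_{i<k_z}u_i^{(n)}$. Lemma 2(b) now gives
$$\sum_{H\in\mathcal B}\Gamma_{n+1}(H)\ge k-1+\sum_{j<k}\mathcal M(u^{(n)})_j=\sum_{i<k}u_i^{(n+1)},$$
which proves (10).

Given a redraw and everything before it, the $N$ possible new histories are equally likely and form a bundle. With redraws as epochs, we get $x_{s,n}\ge\frac1N\sum_iu_i^{(n)}$. By (7), the Lagrangian cost is at least $\frac\kappa N\sum_iu_i=G(\lambda)$.

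*Achievability.* Under the ranking code, the expected cost $\tilde u_i$ from position $i$ until the next redraw satisfies
$$\tilde u_i=\mathbf 1\{i>0\}+\lambda b(a(i))+\theta\sum_zW(z|a(i))\,\tilde u_{\sigma_z(i)} .$$
This linear system has a unique solution because $\theta<1$. By (5) and Lemma 2(a), the solution is $u$. After a redraw the position is uniform, whatever the list is. Hence (7) gives the cost $G(\lambda)$.

*Budget.* Consider all codes specified by an input for each position and an injective position map for each output. They give finitely many pairs $(J_l,C_l)$, and one of them has $C_l=0$. We have shown that $G(\lambda)=\min_l(J_l+\lambda C_l)$.

By linear programming duality, the least penalty of a mixture with input cost at most $R$ is $\max_{\lambda\ge0}[G(\lambda)-\lambda R]$. A basic optimal solution uses at most two codes. Conversely, every feasible scheme has $J+\lambda R\ge G(\lambda)$. ∎

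### G. Proof of Corollary 2

Zero-delay estimates $Y_t$ of $X_t$ correspond to delayed estimates through $\hat X_{t+1}=Y_t$. Under this correspondence,
$$P(\hat X_{t+1}\ne X_{t+1})=1-\alpha+\theta\,P(Y_t\ne X_t). \tag{11}$$
Since $\theta>0$, the two problems have the same optimal codes under any budget.

For the erasure channel, $\mathcal M(v)_i=\theta(qv_i+pv_{\lfloor i/M\rfloor})$, and ties can be broken so that $a(i)=i\bmod M$. Let $\ell(i)$ be the number of base-$M$ digits of $i$, with $\ell(0)=0$. Since $\kappa=(1-\theta q)(1-\phi)$, the vector $u_i=(1-\phi^{\ell(i)})/\kappa$ solves (5).

Exactly $(N-M^j)^+$ positions have $\ell(i)>j$. Therefore
$$\mu\sum_iu_i=(1-\phi)\sum_{j\ge0}\phi^j(1-M^j/N)^+ ,$$
and (11) gives $D^*$. For $p=1$ we have $\phi=\theta$, and the term with $j=0$ equals $1-\alpha$. ∎

### H. Proof of Theorem 4

We first check that $v_i^{(n)}(\delta)$ is non-decreasing in $i$, in $\delta$ and in $n$, so that (6) is well defined. This follows by induction from Lemma 2(c) and from the fact that $\mathcal M(v)$ is non-decreasing. The remaining inequality, $v_1^{(n+1)}(\delta)\ge v_0^{(n+1)}$, uses $v^{(n)}(\delta+1)\ge v^{(n)}(1)$ and $\mathcal M(v)_0\ge\theta v_0$. The latter follows from Lemma 2(a).

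*Lower bound.* Fix the randomization as before. Members of a bundle must now also share $\delta_0,\dots,\delta_t$, and $\Gamma_n$ is now stopped just before the next reset. We prove two claims together by induction on $n$, the case $n=0$ being trivial.

1. A history with $\delta_t=0$ has $\Gamma_n\ge v_0^{(n)}$.
2. A bundle of size $k$ with $\delta_t=\delta\ge1$ has $\sum_H\Gamma_n(H)\ge\sum_{i=1}^kv_i^{(n)}(\delta)$.

In the second claim $k\le N-1$, since all current values differ from the common estimate. Let $Hzx$ extend $H$ by output $z$ and a redraw to $x$. Then
$$\Gamma_{n+1}(H)=f(\delta)+\lambda b(a_H)+\sum_zW(z|a_H)\Big[\theta\,\Gamma_n(Hz)+\mu\sum_{x\ne\hat X_{t+1}}\Gamma_n(Hzx)\Big].$$
For fixed $H$ and $z$, the $N-1$ histories $Hzx$ in this sum form a bundle of age $\delta+1$. The redraw terms therefore contribute at least $\mu\sum_{l\ge1}v_l^{(n)}(\delta+1)$ for each $H$.

If $\delta=0$, then $Hz$ is either correct or a bundle of size one and age one. In both cases $\Gamma_n(Hz)\ge v_0^{(n)}$, and the first claim follows.

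For the second claim, fix $z$ with $w(z)>0$. The $k_z$ extensions $Hz$ share the estimate $\hat X_{t+1}$. At most one of them is correct, and the others form a bundle of age $\delta+1$. Whether or not one is correct, the induction hypothesis and monotonicity in $i$ give
$$\sum\Gamma_n(Hz)\ge\sum_{i<k_z}v_i^{(n)}(\delta+1).$$
By Lemma 2(b), the input costs and the terms without a redraw total at least $\sum_{j<k}\mathcal M(v^{(n)}(\delta+1))_j$. Adding the penalties and the redraw terms gives $\sum_{i=1}^kv_i^{(n+1)}(\delta)$, as required.

With resets as epochs, the first claim and (7) give the lower bound $\mu v_0$.

*Achievability.* Suppose that $v_0<\infty$. For $i,l\ge1$, (6) gives $v_0\ge\mu v_l(1)$ and $v_i(\delta)\ge\mu v_l(\delta+1)$. All limits are therefore finite, and by continuity they satisfy (6).

A verified monitor knows $\delta_t$ in time to perform the stated update. Under this code, the AoII and the position of the source value form a Markov chain, and a redraw selects each position with probability $\mu$. By Lemma 2(a), $v$ is a non-negative solution of the linear equations for the cost of this chain until the next reset. Iterating them bounds the stopped cost over any horizon by $v$. Now (7) gives the upper bound $\mu v_0$. ∎

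### I. Proof of Corollary 3

For a noiseless channel without cost, $\mathcal M(v)_j=\theta v_{\lfloor j/M\rfloor}$. Then (6) is the recursion for the stopped cost of the code of Definition 3, with $p=1$, when it transmits whenever it is wrong. Thus $\mu v_0=J_1(M)$, and Theorem 4 gives the lower bound.

For the upper bound, let one letter stand for "wait", and use Definition 3 with the other $M-1$ letters. ∎

## VII. Algorithmic Implementation

The recursion (2) involves only $K$ depths, and $K\le\lceil\log_MN\rceil$ for $M\ge2$. Since $\delta_t\le t$ when starting from the correct state, the truncation error satisfies
$$0\le h(0)-h_n(0)\le\sum_{t\ge n}(1-\mu)^t\,(f(t)+\lambda).$$
The function $g$ is concave, so the maximum in Theorem 2 requires only a one-dimensional search. The iteration for (5) converges at rate $\theta$, and each step performs one merge per internal node.

When $M$ and $N$ are coprime, the list of Definition 3 need not be stored. Identify the values with the integers modulo $N$, and let position $i$ hold $\hat x+ri$, where $r$ is invertible and initially equals $1$. On receiving packet $a$, the monitor performs
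$$\hat x\leftarrow\hat x+ra,\qquad r\leftarrow Mr\pmod N .$$
The new list is again a permutation. Its position $j$ holds the value previously in position $Mj+a$ whenever $Mj+a<N$, as required. The transmitter finds the position of the source value as $(X_t-\hat x)r^{-1}\bmod N$. An optimal event-driven monitor then needs only two registers.

## VIII. Numerical Results

The table evaluates (4) for $N=1024$, $\theta=0.9$, $p=1$ and the linear penalty.

| $M$ | 3 | 4 | 15 | 16 | 1023 |
|---|---|---|---|---|---|
| Largest depth $K$ | 6 | 5 | 3 | 3 | 1 |
| Rate $1-\Psi$ | 0.435 | 0.379 | 0.250 | 0.248 | 0.100 |
| Average AoII $J_1$ | 2.333 | 1.617 | 0.618 | 0.605 | 0.111 |

By Corollary 3, the best AoII of any causal scheme over a noiseless channel of four bits per slot lies between $0.605$ and $0.618$ for this source.

The gain over restarting can be unbounded. Take $N=2^k$ with $k\ge2$, and let $M=2$, $p=1$, $\alpha=1/2$, $R=1$ and $f(\delta)=\delta$. Consider a conventional scheme that sends each value as $k$ packets, restarts at every source change, and holds the last value received in full. Restarts are signalled for free.

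If the last change occurred fewer than $k$ slots ago, the conventional estimate was fixed before the current value was drawn. Under any transmission rule, for $t\ge k$,
$$P(\delta_t=0)\le\alpha^k+\frac1{N-1}\le\frac3N .$$
Since $P(\delta_t=j)\le P(\delta_{t-j}=0)$, its average AoII is at least $\sum_{j\ge1}(1-3j/N)^+\ge N/6-1$.

For the ranking code, $2\theta=1-1/(N-1)$, so
$$\Psi\ge\frac1N\sum_{d<k}(2\theta)^d\ge\frac{2k}{3N}.$$
As $\kappa\ge1/2$, (4) gives $J_1\le3N/k$. The conventional scheme thus loses a factor of order at least $\log N$.

## IX. Conclusion

For persistent symmetric Markov sources over erasure channels with feedback, reordering a shared list meets the counting bound for a fresh value from every starting time. For event-driven monitors, this separates coding from scheduling and gives the exact minimum AoII for every non-decreasing penalty and rate constraint. For arbitrary monitors, it gives optimal zero-delay codes under Hamming distortion. For verified monitors, it gives the minimum Lagrangian cost for every non-decreasing penalty.

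The exact minimum AoII for arbitrary monitors without verification remains open. Another open case is that of channels such as the binary symmetric channel, where the values consistent with an output are not equally likely and the argument of Section VI-F does not apply.

## Appendix

### A. Proof of Theorem 2

Every feasible scheme has $J\ge g(\lambda)-\lambda R$ by Proposition 1. We construct one that meets this bound for some $\lambda$.

Let $S$ be the time of the first reset. By (7), a threshold vector $\tau$ has penalty and rate
$$J_\tau=\mu\sum_{t\ge0}E\big[f(\delta_t)\mathbf 1\{t<S\}\big],\qquad C_\tau=\mu\sum_{t\ge0}E\big[y_t\mathbf 1\{t<S\}\big].$$
Since $\delta_t\le t$, the terms of index $t$ depend only on the numbers $\min\{\tau_d,t+1\}$. They are thus continuous on the compact space $\{1,2,\dots,\infty\}^K$. It follows that $J_\tau$ is lower semicontinuous. The rate $C_\tau$ is continuous, because $P(t<S)=(1-\mu)^t$. By Proposition 1, $g(\lambda)=\min_\tau(J_\tau+\lambda C_\tau)$, so $g$ is concave and $1$-Lipschitz.

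If $C_{\tau(0)}\le R$, take $\lambda=0$ and $\tau^\pm=\tau(0)$. Otherwise, put
$$\lambda^*=\inf\{\lambda\ge0:\ C_{\tau(\lambda)}\le R\}.$$

To see that $\lambda^*$ is finite, let $\bar\tau$ have all thresholds equal to an integer $k$ with $(1-\mu)^k<R$. Then $C_{\bar\tau}\le(1-\mu)^k<R$. Before time $S$, the slots with $\delta_t<k$ have expected total penalty at most $f(k)/\mu$. The age reaches $k$ at most $1/\mu$ times on average, and each time the expected penalty until the next correct slot is at most $\max_dh^0(k,d)$. Hence $J_{\bar\tau}<\infty$. Optimality of $\tau(\lambda)$ gives $C_{\tau(\lambda)}\le C_{\bar\tau}+J_{\bar\tau}/\lambda$, which is below $R$ for large $\lambda$.

Choose a sequence $\lambda\to\lambda^*$ along which $C_{\tau(\lambda)}\le R$, and another along which $C_{\tau(\lambda)}>R$. If $\lambda^*=0$, the second sequence is constant. Let $\tau^+$ and $\tau^-$ be limit points of the corresponding threshold vectors. By the continuity properties above,
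$$C_{\tau^+}\le R\le C_{\tau^-},\qquad J_{\tau^\pm}+\lambda^*C_{\tau^\pm}\le g(\lambda^*).$$

Choose $\rho\in[0,1]$ with $\rho C_{\tau^-}+(1-\rho)C_{\tau^+}=R$. Select $\tau^-$ with probability $\rho$ at time $0$ and at each reset. By (7), the penalty and the rate are the corresponding convex combinations. The rate is $R$ and the penalty is at most $g(\lambda^*)-\lambda^*R$. ∎

### B. Proof of Corollary 1

When the code transmits whenever it is wrong, the depth is a finite, irreducible and aperiodic Markov chain. For $d\ge1$, its stationary law satisfies $\pi_d=\kappa\nu_d+\theta q\pi_d+\theta p\pi_{d+1}$, with $\pi_{K+1}=0$. Hence
$$\pi_d=(1-\phi)\sum_{e\ge d}\nu_e\phi^{e-d}.$$
The rate is $\sum_{d\ge1}\pi_d=1-\Psi$. This rule is therefore feasible, and it is optimal by Proposition 1.

Let $L_d$ be the mean time to reach depth $0$ from depth $d$, and put $\bar L=\sum_d\nu_dL_d$. Then $L_0=0$ and
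$$L_d=1+\kappa\bar L+\theta qL_d+\theta pL_{d-1},$$
so $L_d=(1+\kappa\bar L)(1-\phi^d)/\kappa$. Averaging over $\nu$ gives $1+\kappa\bar L=1/\Psi$.

As $t\to\infty$, $P(\delta_t\ge k)$ tends to the stationary probability of $k$ consecutive wrong slots, and it is bounded by $(1-\mu)^k$. Summing over $k$ and conditioning on the depth in the first of these slots gives $J_1=\sum_{d\ge1}\pi_dL_d$. Finally, $\sum_{d\ge1}\pi_d\phi^d=(1-\phi)\sum_ee\,\nu_e\phi^e$, which yields (4). ∎

### C. Proof of Proposition 2

Given the past and the outcome on the link, the next estimate is correct with probability $\alpha$ if $\hat X_{t+1}=X_t$, and with probability $\mu$ otherwise. This probability never exceeds $\mu$. If $\delta_t=0$, the second case requires a delivery.

Put $z_t=P(\delta_t=0)$ and $r_t=P(\delta_t=0,\,y_t=1)$. Then
$$z_{t+1}\le\mu-\eta z_t+\eta p\,r_t,\qquad r_t\le\min\{z_t,\,E y_t\}.$$
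Averaging over time shows that the upper limit of the average of $z_t$ is at most $z^*$. Moreover,
$$P(\delta_{t+k-1}\ge k)\ge(1-z_t)(1-\mu)^{k-1}.$$
Multiply by $f(k)-f(k-1)\ge0$, average over $t$, and sum over $k$. Fatou's lemma and an exchange of non-negative sums give the stated lower bound.

For achievability, use the monitor of Definition 3. The transmitter waits when the estimate is wrong. When it is right, the transmitter sends packet $1$ with probability $\rho$, and delivery of this packet changes the estimate.

The wrong periods are geometric with parameter $\mu$. The fraction of correct slots is $z=\mu/(1+\eta-\eta p\rho)$, and the rate is $\rho z$. The largest $\rho\in[0,1]$ with $\rho z\le R$ gives $z=z^*$, so the bound is attained. ∎

## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" *Proc. IEEE INFOCOM*, 2012.

[2] A. Maatouk, S. Kriouile, M. Assaad, and A. Ephremides, "The age of incorrect information: A new performance metric for status updates," *IEEE/ACM Trans. Netw.*, vol. 28, no. 5, 2020.

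[3] A. Maatouk, M. Assaad, and A. Ephremides, "The age of incorrect information: An enabler of semantics-empowered communication," arXiv:2012.13214.

[4] K. Bountrogiannis, A. Ephremides, P. Tsakalides, and G. Tzagkarakis, "Age of incorrect information with hybrid ARQ under a resource constraint for $N$-ary symmetric Markov sources," arXiv:2303.18128.

[5] K. Bountrogiannis, A. Ephremides, P. Tsakalides, and G. Tzagkarakis, "Minimizing the age of incorrect information of discrete-time Markov sources with hybrid ARQ," arXiv:2603.28369.

[6] K. Bountrogiannis, I. Papoutsidakis, A. Ephremides, P. Tsakalides, and G. Tzagkarakis, "Variable-length stop-feedback coding for minimum age of incorrect information," arXiv:2404.01276.

[7] I. Cosandal, S. Ulukus, and N. Akar, "Joint age-state belief is all you need: Minimizing AoII via pull-based remote estimation," arXiv:2411.07179.

[8] M. Zanni, M. Assaad, and T. Soleymani, "Age of incorrect information for pull-based state estimation of general Markov sources," arXiv:2608.13248.

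[9] P. Mayekar, P. Parag, and H. Tyagi, "Optimal source codes for timely updates," *IEEE Trans. Inf. Theory*, vol. 66, no. 6, 2020.

[10] I. Cosandal and S. Ulukus, "Optimal source coding of Markov chains for real-time remote estimation," arXiv:2511.02803.

[11] H. S. Witsenhausen, "On the structure of real-time source coders," *Bell Syst. Tech. J.*, vol. 58, no. 6, 1979.

[12] N. T. Gaarder and D. Slepian, "On optimal finite-state digital transmission systems," *IEEE Trans. Inf. Theory*, vol. 28, no. 2, 1982.

[13] J. Walrand and P. Varaiya, "Optimal causal coding-decoding problems," *IEEE Trans. Inf. Theory*, vol. 29, no. 6, 1983.

[14] T. Javidi and A. Goldsmith, "Dynamic joint source-channel coding with feedback," *Proc. IEEE ISIT*, 2013.

[15] R. G. Wood, T. Linder, and S. Yüksel, "Optimal zero delay coding of Markov sources: Stationary and finite memory codes," arXiv:1606.09135.

[16] L. Cregg, T. Linder, and S. Yüksel, "Reinforcement learning for near-optimal design of zero-delay codes for Markov sources," arXiv:2311.12609.

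[17] A. Nayyar, T. Başar, D. Teneketzis, and V. V. Veeravalli, "Optimal strategies for communication and remote estimation with an energy harvesting sensor," *IEEE Trans. Autom. Control*, vol. 58, no. 9, 2013.

[18] N. Alon and A. Orlitsky, "A lower bound on the expected length of one-to-one codes," *IEEE Trans. Inf. Theory*, vol. 40, no. 5, 1994.

[19] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Feedback in the non-asymptotic regime," *IEEE Trans. Inf. Theory*, vol. 57, no. 8, 2011.

[20] J. L. Bentley, D. D. Sleator, R. E. Tarjan, and V. K. Wei, "A locally adaptive data compression scheme," *Commun. ACM*, vol. 29, no. 4, 1986.

[21] M. Horstein, "Sequential transmission using noiseless feedback," *IEEE Trans. Inf. Theory*, vol. 9, no. 3, 1963.

[22] T. Ibaraki and N. Katoh, *Resource Allocation Problems: Algorithmic Approaches*. MIT Press, 1988.

[23] S. M. Ross, "Non-discounted denumerable Markovian decision models," *Ann. Math. Statist.*, vol. 39, no. 2, 1968.

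[24] L. I. Sennott, "Constrained average cost Markov decision chains," *Probab. Eng. Inf. Sci.*, vol. 7, no. 1, 1993.
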